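# Crying Wolf: The Space Cost of an Unknown Peak in Streams of Clipped Signed Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of bounded size must lower its rate as the data grows. When updates can be negative and values are clipped at zero, no counter reports the size of the data, so the sampler has to infer it. Over a long stream it will see false signs of growth. We ask how much space this uncertainty costs.

Consider estimating the final total of a stream of $T$ unit updates to within $\varepsilon$ times its peak total. Suppose that $\varepsilon$ is below a small constant and $\varepsilon^2\log T$ is above a large one. We prove that every randomized algorithm, whether or not it samples, needs $\Omega(\varepsilon^{-2}\log T\cdot\log(\varepsilon^2\log T))$ bits. The last factor is new, and it disappears if the peak is known in advance. In the same range we give an exactly unbiased sampler for subset sums that never stores more than $O(\varepsilon^{-2}(\log\log T)^2/\log(1/\varepsilon))$ keys.

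The bounds match when $\varepsilon^{-2}=(\log T)^\theta$ for any fixed $0<\theta<1$. For constant $\varepsilon$ they differ by a factor of $\log\log T$. There our sampler uses $O((\log\log T)^2)$ keys, while adaptive Sample and Hold needs $\Omega(\log T/\log\log T)$.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic Algorithms

**Keywords:** sampling, deletions, data streams, lower bounds

## 1. INTRODUCTION

Choosing a sampling rate is easy for someone who knows how much data there is. If every deletion cancels an earlier insertion, a single counter supplies this knowledge. Many streams make no such promise:

- A network monitor may see several teardown messages for one connection, or a teardown for a connection that it never saw open.
- A service may receive erasure requests from people about whom it holds no data.
- A quota system may apply a refund that exceeds the current usage, and round the result up to zero.

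In each case the summary learns what a negative update did only if it remembers something about that key. It must therefore judge the size of the data from its own contents. A full cache suggests growth, but a long stream will also fill the cache by chance. Discarding old samples on a false alarm does permanent damage, and keeping them takes space. We show that no algorithm escapes this conflict, and that its cost is far below what existing samplers pay.

**Streaming Model.** We use the model of Cohen, Cormode and Duffield [5], with integer updates. Values start at zero, and an update $(i,\Delta)$ performs
$$v_i\leftarrow\max\{0,v_i+\Delta\}.$$
We treat this as $|\Delta|$ unit updates. The algorithm knows a bound $T$ on the number of unit updates, and keys and words have $O(\log T)$ bits. Streams are fixed in advance, and space is measured in the worst case. Logarithms are binary, $L=\lceil\log T\rceil$, and $[x]^+=\max\{x,0\}$.

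Let $V_t$ be the total $\sum_i v_i$ at time $t$. The *peak* is $M=\max_t V_t$. An *$\varepsilon$-estimator* reports the final total to within $\varepsilon M$, with probability at least $2/3$ on every stream. The peak is the usual benchmark in this model, because error relative to the final total requires linear space [6, 17].

### 1.1 Prior Work on Sampling with Deletions

Sample and Hold (SH) originates with Gibbons and Matias [11] and Estan and Varghese [8]. Gemulla, Lehner and Haas [10] handled unit deletions. Cohen, Cormode and Duffield [5] handled arbitrary signed weights and gave an unbiased adaptive version, aSH, with a fixed cache size. They bound its variance in terms of the sampling thresholds that it reaches. This leaves open how large those thresholds become, and whether another way of adapting could do better.

If $M$ is known to within a constant factor, fixed-rate sampling gives an $\varepsilon$-estimator with $O(\varepsilon^{-2})$ keys. Otherwise the standard remedy is to halve the rate whenever the cache fills, as in [3]. Cohen, Gribelyuk, Nelson and Stemmer [6, Remark 2.2] record a bound of $O(\varepsilon^{-2}\log T)$ keys for this method, with accuracy at all times. For a single query, a routine union bound gives $O(\varepsilon^{-2}+\log T)$ keys.

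Pavan et al. [17] and Lin, Nguyen, Swartworth and Woodruff [14] study streams with resets, under the promise that a given fraction of all inserted weight survives. For a constant fraction, [14] proves a lower bound that reads $\Omega(\varepsilon^{-2}\log T)$ bits in our notation, and gives a nearly matching algorithm. This is the strongest earlier lower bound that we know for our problem. To exceed it we use streams in which almost all inserted weight is deleted while the peak stays small.

**Other models.** Work on bounded deletions [13, 18] also limits the fraction of weight removed. Gemulla and Lehner [9] showed that bounded space cannot guarantee a given sample size over a time-based sliding window. Their benchmark is the current data, which is more demanding than the peak.

### 1.2 Our Results

The first two results assume $\varepsilon\le\varepsilon_0$ and $\varepsilon^2\log T\ge C$, for absolute constants $\varepsilon_0$ and $C$. When $\varepsilon^2\log T<C$, the halving method already uses only $O(\varepsilon^{-2})$ keys.

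- **A lower bound for all algorithms.** (Section 2) Every $\varepsilon$-estimator needs $\Omega(\varepsilon^{-2}\log(\varepsilon^2\log T))$ words. In effect it must keep a separate sample for each of $\Omega(\log(\varepsilon^2\log T))$ possible scales of the peak. No assumption is made about bias or about how keys are stored.

- **An unbiased sampler with a small cache.** (Section 3) With $O(\varepsilon^{-2}(\log\log T)^2/\log(1/\varepsilon))$ words, every subset sum $v(P)$ has an unbiased estimate with variance at most $\varepsilon^2v(P)M$. So for $\varepsilon^{-2}=(\log T)^\theta$ with fixed $0<\theta<1$, the space complexity of $\varepsilon$-estimation is
$$\Theta(\varepsilon^{-2}\log T\log\log T)\text{ bits}.$$
Under the promise $M\le\log T$, the lower bound is tight throughout our range of $\varepsilon$.

- **A hard stream for aSH.** (Section 4) For every $\varepsilon<1/2$, aSH needs $\Omega(\log T/\log\log T)$ keys to be an $\varepsilon$-estimator.

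## 2. A LOWER BOUND FOR ALL ALGORITHMS

THEOREM 2.1. *There are constants $c,C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\varepsilon^2\log T\ge C$, every $\varepsilon$-estimator uses at least*
$$c\,\varepsilon^{-2}\log T\cdot\log(\varepsilon^2\log T)$$
*bits. This holds even if random bits and a clock are free, and correctness is required only on streams with keys in $[T]$, values in $\{0,1\}$ and $M\le\log T$.*

The proof inserts a set of keys and then plays many *decoys*. A decoy never has many live keys, but with some probability it affects the memory just as a large insertion would. The algorithm must remember the old keys through the decoys, because the peak has not grown much. It therefore also remembers them through a real large insertion. Nesting this construction forces it to remember many sets at once.

Until Section 2.4, fix a deterministic automaton with at most $2^S$ states. A random stream segment, drawn independently of the past, acts on the states as a stochastic matrix. We use the same letter for the segment and its matrix.

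A *range* is a set of keys identified with $[n]\times[U]$. A *transversal* contains one key from each of the $n$ rows. A *sweep* by a subset $D$ of the range applies $-1$ to each key of $D$, in a fixed order.

### 2.1 What an estimator must remember

Let $X$ be a uniform transversal and let $\sigma$ be a discrete random variable correlated with it. Given $(X,\sigma)$, a *probe* of strength $\alpha$ and sign $\beta\in\{-1,1\}$ is a random set $D$ that contains each key independently. The probability is $(1+\beta\alpha)/2$ for keys of $X$, and $1/2$ for the other keys of the range.

The next lemma plays the role of the single-scale bound of [14]. We need it in terms of information, and for $n$ much larger than $\alpha^{-2}$.

LEMMA 2.2. *Let $c_0=10^{-6}$, $\alpha^2\le c_0$ and $U\ge\max\{9,n^2\}$. If $I(X;\sigma)\le c_0\alpha^{-2}\log U$, then the laws of $(\sigma,D)$ under the two signs have total variation distance less than $1/8$.*

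PROOF. The variable $\iota=\log(U^n\Pr[X\mid\sigma])$ has mean $I(X;\sigma)$, and its negative part has mean at most 1. With $h=200(I(X;\sigma)+1)$, Markov's inequality gives $\Pr[\iota>h]\le1/200$.

Fix $\sigma$. Let $p(x)$ be the posterior of $X$, with all values above $2^hU^{-n}$ replaced by zero, and let $w=\sum_xp(x)$. Let $\chi_u=1$ if $u\in D$ and $\chi_u=-1$ otherwise. The contribution of $p$ to the density of $D$, relative to the uniform distribution, is
$$f=\sum_xp(x)\prod_{u\in x}(1+\beta\alpha\chi_u).$$
For uniform $D$ we have $\mathsf E f=w$ and
$$\mathsf{Var} f=\sum_{x,x'}p(x)p(x')\big((1+\alpha^2)^{|x\cap x'|}-1\big).$$

Put $t_0=\lceil2h/\log U\rceil$. For each $x$, the $p$-mass of $\{x':|x\cap x'|\ge t\}$ is at most $2^h(n/U)^t$. For $t\ge t_0$ this is at most $3^{t_0-t}$. Hence
$$\mathsf{Var} f\le\sum_{t\ge1}\alpha^2(1+\alpha^2)^{t-1}\min\{1,3^{t_0-t}\}\le(1+\alpha^2)^{t_0+1}-1.$$
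Since $\alpha^2(t_0+1)\le802c_0$, the variance is below $0.03^2$.

Given $\sigma$, the distance of $D$ from uniform is thus at most $0.015+(1-w)$. Averaged over $\sigma$, this is at most $0.02$ for either sign. □

### 2.2 Decoys

We first show that a dense family of sweeps cannot protect many keys of a typical transversal. The proof extracts a sunflower from a spread family, a method taken from work on sunflowers and lifting [1, 12, 15].

LEMMA 2.3. *Let $1\le k\le n$ and $\lfloor\sqrt U/n\rfloor\ge2^{n+3}(g+1)$. Let $\mathcal B$ contain at least a $2^{-g}$ fraction of all subsets of the range. Call a transversal $x$ bad for $\mathcal B$ if*
$$\Pr_{D\in\mathcal B}\big[\,|x\setminus D|\le k\,\big]<2^{-n-2}.$$
*At most a $U^{-k/2}$ fraction of transversals are bad.*

PROOF. Suppose that more are bad. Take a maximal set $Y$ of keys that is contained in at least a $U^{-|Y|/2}$ fraction of the bad transversals. The empty set qualifies, so $Y$ exists. At most a $U^{-|Y|}$ fraction of all transversals contain $Y$. Thus $U^{-k/2-|Y|/2}<U^{-|Y|}$, and so $|Y|<k$.

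By maximality, each key outside $Y$ lies in less than a $U^{-1/2}$ fraction of the bad transversals containing $Y$. We can therefore greedily choose $s=\lfloor\sqrt U/n\rfloor$ of these transversals whose *petals* $x\setminus Y$ are disjoint.

A uniform set $D$ contains each petal independently, with probability at least $2^{-n}$. By the Chernoff bound, it contains fewer than $s2^{-n-1}$ petals with probability at most $\exp(-s2^{-n-3})\le2^{-g-1}$. So at least half the members of $\mathcal B$ contain at least $s2^{-n-1}$ petals.

Some petal is then contained in at least a $2^{-n-2}$ fraction of $\mathcal B$. Since $|Y|<k$, its transversal is not bad, a contradiction. □

Let $k$ divide $n$. A *block* draws a uniform transversal $X$ and inserts its keys in row order, in $n/k$ batches of $k$. Each batch is followed by a sweep, and the sweeps are independent given $X$. There are two kinds of block:

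- In the *real block* $A$, each $D$ is uniform subject to $X\cap D=\emptyset$. All $n$ keys survive.
- In the *decoy block* $B$, each $D$ is uniform subject to $|X\setminus D|\le k$. At most $2k$ of its keys are live at any time.

For stochastic matrices $F$ and $Q$, say that $F$ *$(\eta,\delta)$-imitates* $Q$ if there is a matrix $Q'$ with row sums at least $1-\delta$ such that, entrywise,
$$0\le Q'\le Q\qquad\text{and}\qquad F\ge\eta Q'.$$
Every stochastic matrix $(1,0)$-imitates itself. Imitation is preserved under matrix products, with the $\eta$'s multiplied and the $\delta$'s added.

LEMMA 2.4. *If $k\ge6S/\log U$ and $\lfloor\sqrt U/n\rfloor\ge2^{n+3}(2S+2n+1)$, then $B$ $(2^{-4n^2/k},2^{1-S})$-imitates $A$.*

PROOF. Let $\mathcal B_{uv}$ be the family of sets whose sweep takes state $u$ to state $v$, and let $\rho_{uv}$ be its density. Call $(u,v)$ *typical* if $\rho_{uv}\ge2^{-2S-2n}$. Call $x$ *good* if it is not bad for $\mathcal B_{uv}$ for any typical $(u,v)$. By Lemma 2.3, $X$ fails to be good with probability at most $2^{2S}U^{-k/2}\le2^{-S}$.

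Given $X=x$, a real sweep takes $u$ to $v$ with probability at most $2^n\rho_{uv}$. From any start state, the probability that some sweep of $A$ makes an atypical transition is therefore at most
$$n\cdot2^S\cdot2^n\cdot2^{-2S-2n}\le2^{-S}.$$
Let $A'$ be the part of $A$ contributed by runs with good $X$ and only typical transitions. Its row sums are at least $1-2^{1-S}$.

For good $x$ and typical $(u,v)$, a decoy sweep takes $u$ to $v$ with probability at least $2^{-n-2}\rho_{uv}$. This is at least $2^{-2n-2}\ge2^{-4n}$ times the real probability. The two blocks have the same law of $X$ and the same insertions. Multiplying over the $n/k$ sweeps, and summing over $x$ and over state sequences, gives $B\ge2^{-4n^2/k}A'$. □

### 2.3 Information that survives decoys

LEMMA 2.5. *Suppose that $F$ $(\eta,\delta)$-imitates $Q$. Let $X$ be correlated with a state $\sigma_0$. Obtain $\sigma_{j+1}$ from $\sigma_j$ by applying $F$, and obtain $\sigma_j^+$ from $\sigma_j$ by applying $Q$, always with fresh randomness. Then for every $N\ge1$,*
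$$\frac1N\sum_{j=0}^{N-1}I(X;\sigma_j^+)\ \ge\ I(X;\sigma_N)-\frac S{\eta N}-\delta S-1.$$

PROOF. Fix $j$. Let $\pi_u$ be the law of $X$ given $\sigma_j=u$, and let $\pi'_v$ be its law given $\sigma_{j+1}=v$. The information lost in step $j$ is
$$\phi_j=I(X;\sigma_j)-I(X;\sigma_{j+1})=\sum_{u,v}\Pr[\sigma_j=u]\,F(u,v)\,\mathrm{KL}(\pi_u\|\pi'_v).$$
These losses are nonnegative and sum to at most $S$.

Attach to the $Q$-step a flag $G$, equal to 1 when the transition is drawn from $Q'$ and 0 when it is drawn from $Q-Q'$. Then
$$I(X;\sigma_j)-I(X;\sigma_j^+,G)=I(X;\sigma_j\mid\sigma_j^+,G).$$
The event $G=0$ contributes at most $\delta S$ to the right side. The event $G=1$ contributes
$$\sum_{u,v}\Pr[\sigma_j=u]\,Q'(u,v)\,\mathrm{KL}(\pi_u\|\pi''_v),$$
where $\pi''_v$ is the law of $X$ given $\sigma_j^+=v$ and $G=1$.

A mixture minimizes the average divergence from its components, so replacing $\pi''_v$ by $\pi'_v$ cannot decrease this sum. Since $Q'\le F/\eta$, the sum is at most $\phi_j/\eta$. Dropping $G$ loses at most one bit, so
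$$I(X;\sigma_j^+)\ge I(X;\sigma_j)-\phi_j/\eta-\delta S-1.$$
Now average over $j$ and use $I(X;\sigma_j)\ge I(X;\sigma_N)$. □

### 2.4 Nesting the scales

PROOF OF THEOREM 2.1. Let $r$ be the largest integer with $160r^44^r\le\varepsilon^2\log T$. Then $r=\Theta(\log(\varepsilon^2\log T))$, and a large $C$ makes both $r$ and $T$ large. Set $\varepsilon_0=10^{-3}/6$ and
$$U=\lfloor\sqrt T\rfloor,\quad k=\lceil6r/\varepsilon^2\rceil,\quad n_i=2^irk,\quad\eta=\prod_{i=1}^r2^{-4n_i^2/k},\quad N=r/\eta.$$
Since $k\le7r/\varepsilon^2$, we have $\log(N+1)\le40r^34^r/\varepsilon^2$. The choice of $r$ then gives
$$(N+1)^r\le T^{1/4},\qquad n_r\le(\log T)/40.\tag{1}$$

**The streams.** Take $r$ disjoint ranges, the $i$th with $n_i$ rows. Let $A_i$ and $B_i$ be the real and decoy blocks on range $i$. Let $C_i$ be the sweep by the whole range, which clears it. Let $F_{r+1}$ and $R_{r+1}$ be empty, and define
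$$F_i=B_i\,F_{i+1}^{\,J}\,F_{i+1}\,C_i,\qquad R_i=A_i\,F_{i+1}^{\,J_i}\,R_{i+1}.$$
The exponents count repetitions and are uniform in $\{0,\dots,N-1\}$. Every occurrence of a segment uses fresh randomness. The segment $F_i$ never has more than $2rk=n_1$ live keys, and it leaves none behind.

Let $X_i$ be the transversal of $A_i$ in $R_1$. *Test stream $i$* has three parts:

1. the prefix of $R_1$ that ends with $A_i$;
2. $N$ copies of $F_{i+1}$;
3. a sweep by a probe of $X_i$, with strength $6\varepsilon$ and a uniform sign $\beta$.

Its peak is at most $n_1+\sum_{j\le i}n_j=2n_i\le\log T$. It has at most $r(N+1)^r$ blocks, and a block with its clearing sweep has at most $3n_r^2U$ updates. By (1), its length and its number of keys are at most $T$. All values stay in $\{0,1\}$.

**Each scale needs information.** The final total of test stream $i$ is
$$\sum_{j<i}n_j+\mathrm{Bin}\big(n_i,\tfrac12-3\beta\varepsilon\big).$$
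The binomial deviates from its mean by $\varepsilon n_i$ or more with probability at most $1/(4\varepsilon^2n_i)\le1/24$. A correct estimate errs by at most $2\varepsilon n_i$. Comparing the estimate with $\sum_{j<i}n_j+n_i/2$ therefore identifies $\beta$ with probability at least $2/3-1/24=5/8$.

Fix the algorithm's coins so that this success probability, averaged over $i$, is at least $5/8$. Add its clock, stopped at $T$, to its state. We obtain a deterministic automaton whose $S$ exceeds the original space by $L+1$. We claim that
$$S=\Omega(r\varepsilon^{-2}\log U).\tag{2}$$
For large $C$ the extra $L+1$ bits are negligible, so (2) proves the theorem.

We may assume that $S\le r\varepsilon^{-2}\log U$. Then $k\ge6S/\log U$ and $S\le\log^2T$. By (1), the conditions on $U$ in Lemmas 2.2 and 2.4 hold for every range.

Let $\sigma^{(i)}$ be the state just before the probe in test stream $i$. Consider the distance between the laws of $(\sigma^{(i)},D)$ under the two signs. Its average over $i$ is at least $1/4$, so it is at least $1/8$ for at least $r/8$ indices. Lemma 2.2 gives
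$$\sum_iI(X_i;\sigma^{(i)})\ge\frac r8\cdot\frac{c_0\log U}{36\varepsilon^2}.\tag{3}$$

**All scales are stored at once.** Put $Q_i=R_iC_r\cdots C_i$, with $Q_{r+1}$ empty. Then
$$Q_i=A_i\,F_{i+1}^{\,J_i}\,Q_{i+1}\,C_i.$$
Compare this with the definition of $F_i$. By Lemma 2.4 and downward induction, each $F_i$ $(\eta,\delta)$-imitates $Q_i$, where $\delta=r2^{1-S}$.

Let $\omega$ be the state after $R_1$. Apply Lemma 2.5 to $F_{i+1}$, $Q_{i+1}$ and $X_i$, taking $\sigma_0$ to be the state after $A_i$. Then $\sigma_N$ is $\sigma^{(i)}$. Given $J_i=j$, the state $\sigma_j^+$ is obtained from $\omega$ by the deterministic sweeps $C_r\cdots C_{i+1}$. By data processing,
$$I(X_i;\omega\mid J_i)\ge I(X_i;\sigma^{(i)})-S/r-\delta S-1.$$

The pairs $(X_i,J_i)$ are independent, so
$$S\ \ge\ \sum_iI(X_i,J_i;\omega)\ \ge\ \sum_iI(X_i;\omega\mid J_i)\ \ge\ \sum_iI(X_i;\sigma^{(i)})-3S.$$
The last step uses $r\delta\le1$ and $r\le S$, which hold because $S\ge L$. Together with (3), this proves (2). □

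In these streams every $+1$ sets a zero value to one, and every $-1$ sets a value to zero. The theorem therefore also holds for streams with resets [6, 17] and for the overwrite streams proposed in [5].

## 3. UNBIASED SAMPLING WITH A SMALL CACHE

For a predicate $P$ on keys, write $v(P)=\sum_{i:P(i)}v_i$.

THEOREM 3.1. *Let $\kappa$ be a power of two with $4\le\kappa\le L$, and let $d=\lceil\log(4L)/\log\kappa\rceil$. There is a sampler that is given only $T$ and $\kappa$ and stores $O(\kappa d\log L)$ words on every execution. It assigns nonnegative estimates to its cached keys. For every fixed stream and predicate $P$, the sum $\hat v(P)$ of the estimates of keys satisfying $P$ obeys*
$$\mathsf E[\hat v(P)]=v(P),\qquad\mathsf{Var}[\hat v(P)]\le53\,v(P)M/\kappa.$$

If $\varepsilon\le1/2$ and $\varepsilon^2\log T\ge318$, we can take $\kappa$ between $159/\varepsilon^2$ and $318/\varepsilon^2$. Chebyshev's inequality then gives an $\varepsilon$-estimator with $O(\varepsilon^{-2}(\log\log T)^2/\log(1/\varepsilon))$ words.

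We use the pairing of updates from [5]. Each $+1$ gives birth to a *unit*, and each $-1$ kills the youngest live unit of its key, if there is one. A chosen unit can be followed from birth by storing its key and one counter. The counter starts at 1, follows the key's updates, and reaches 0 exactly when the unit dies.

The sampler has two parts. A *monitor* finds a rough estimate of the peak that is almost never too high. A stack of *tiers* then covers the remaining uncertainty.

### 3.1 Filtering units

An alarm with error probability $1/\mathrm{poly}(T)$ would normally rest on about $\log T$ sampled units. Our filter lets one unit stand for several others that are no longer stored.

A *buffer* on a time interval has $\kappa$ numbered slots and starts empty. An input unit born in the interval takes the lowest free slot, and frees it on dying. If there is no free slot, the unit is *rejected*.

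Number the time steps from 0. Mark each dyadic subinterval of $[0,2^L)$ of length at least 2 independently with probability $q$, and give it an independent uniform label in $[\kappa]$. The maximal marked intervals are *active*, and they are disjoint. They can be generated online: whenever none is in progress, flip the coins of the intervals that start now, longest first.

**Algorithm 1** Filter with parameter $q$

```
during each active interval I, with label s:
    run one buffer on I and another on the right half of I
    pass an input unit, at its birth, if the first buffer
        rejects it and the second puts it in slot s
outside the active intervals, pass nothing
```

LEMMA 3.2. *Fix the input of a filter.*

*(i) When a unit passes in an active interval, $\kappa$ older input units born in that interval are alive.*

*(ii) Two units that pass in the same active interval are never alive together.*

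*(iii) Let $A$ be a set of at least $2\kappa/q^2$ input units that are alive together. With probability at least $1-20qL$, at least $q|A|/(4\kappa)$ of them pass.*

PROOF. Part (i) holds because the first buffer is full. Part (ii) holds because a passed unit occupies slot $s$ until it dies or the interval ends.

For (iii), imagine a buffer running on every dyadic interval. The buffer on $[0,2^L)$ accepts at most $\kappa$ units of $A$. For every other $x\in A$, let $I_x$ be the shortest dyadic interval whose buffer rejects $x$. Its length is at least 2, and the buffer on the half containing the birth of $x$ accepts $x$.

That half must be the right half, because on the left half the two buffers coincide. Let $s_x$ be the slot that $x$ takes there. The pairs $(I_x,s_x)$ are distinct, since the units of $A$ are alive together.

Call $x$ *selected* if $I_x$ is marked and has label $s_x$. The number of selected units has mean
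$$\mu\ge q(|A|-\kappa)/\kappa\ge q|A|/(2\kappa)\ge1/q.$$
Any two selection events are independent or disjoint, so the variance is at most $\mu$. Thus at least $3\mu/4$ units are selected, except with probability $16q$.

A selected unit passes unless a proper ancestor of $I_x$ is marked. The expected number lost in this way is at most $qL\mu$. So at most $\mu/4$ are lost, except with probability $4qL$. This leaves at least $\mu/2$ units. □

### 3.2 Monitoring the peak

The procedure TEST$(m,q)$ samples each newborn unit independently with probability $1/(2m)$. It sends the sampled units through $d$ independent filters in series, and *fires* if a unit emerges. We bound false alarms by counting witness trees, in the manner of analyses of randomized load balancing [16].

LEMMA 3.3. *(i) If $M\le m$, the test fires with probability at most $2^{-3L}$.*

*(ii) Let $q\le1/(4\kappa)$, and let $A$ be a set of at least $mq^{-2(d+2)}$ units that are born during the test and are alive together. With probability at least $1-21qLd$, some unit of $A$ emerges.*

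PROOF. (i) Fix all marks and labels. Let $Y_0$ be the set of sampled units, and let $Y_i$ be the output of filter $i$. Call the active intervals of filter $i$ the *$i$-intervals*, and call single time steps the *$0$-intervals*. A set of units is *$i$-separated* if its members are born in distinct $i$-intervals. We show that every fixed $i$-separated set $B$ satisfies
$$\Pr[B\subseteq Y_i]\le\big(2^{-\kappa^i}/m\big)^{|B|}.\tag{4}$$
For $i=0$ this is the sampling probability.

Let $i\ge1$, and suppose that $B\subseteq Y_i$. Take $x\in B$, born in the $i$-interval $I$. By Lemma 3.2(i), there are $\kappa$ older units of $Y_{i-1}$ that were born in $I$ and are alive at the birth of $x$. These units and $x$ lie in distinct $(i-1)$-intervals, by Lemma 3.2(ii) or trivially if $i=1$.

Discard the oldest of these $\kappa+1$ units. The $(i-1)$-intervals of the remaining $\kappa$ begin after its birth, and hence begin inside $I$. Different members of $B$ have disjoint intervals $I$. So the retained units, over all $x\in B$, form an $(i-1)$-separated subset of $Y_{i-1}$ of size $\kappa|B|$.

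At most $m$ units are alive at any birth, so there are at most $m^{(\kappa-1)|B|}$ candidates for this subset. By induction and a union bound,
$$\Pr[B\subseteq Y_i]\le m^{(\kappa-1)|B|}\big(2^{-\kappa^{i-1}}/m\big)^{\kappa|B|},$$
which is (4). Summing over single units at $i=d$ gives at most $T2^{-\kappa^d}\le2^{-3L}$.

(ii) Let $\rho=4\kappa/q\le q^{-2}$, so that $|A|\ge m\rho^{d+2}$. By Chebyshev's inequality, at least $\rho^{d+2}/4$ units of $A$ are sampled, except with probability $8/\rho^3\le q$. Apply Lemma 3.2(iii) to the filters in turn. Each retains at least a $1/\rho$ fraction, except with probability $20qL$. The count then never falls below $\rho^2/4\ge2\kappa/q^2$, so the lemma applies at every step. □

Set $\lambda=\lceil2\log(21L^2d)\rceil=O(\log L)$, $q_\ell=2^{-\lambda2^\ell}$ and $\gamma=2(d+2)\lambda$. Note that $\lambda\ge4$ and $q_\ell\le1/(4\kappa)$.

The monitor works in phases $b=0,1,\dots$, with $m=\kappa^22^b$ in phase $b$. If $m<T$, it starts fresh copies of TEST$(m,q_\ell)$ for $\ell=0,\dots,\lceil\log L\rceil$. The phase ends after the first update on which one of them fires. If $m\ge T$, the phase never ends. The monitor stores $O(\kappa d\log L)$ words.

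Let $b_t$ be the phase in which update $t$ arrives, and let $b_*$ be the phase reached at the end of the stream.

LEMMA 3.4. *(i) $\mathsf E[2^{b_*}-1]\le4M/\kappa^2$.*

*(ii) For every $t$ and every integer $\ell\ge0$,*
$$\Pr\big[V_t>2\kappa^22^{b_t}2^{\gamma2^\ell}\big]\le2^{-\lambda2^{\ell-1}}.$$

PROOF. At most $L$ phases run tests.

(i) We may assume $M\ge1$. By Lemma 3.3(i), except with probability $1/T$, no test with $m\ge M$ fires. In that case $2^{b_*}-1\le2M/\kappa^2$. In every case $2^{b_*}-1\le2T/\kappa^2$. Combining the two bounds gives the claim.

(ii) For $\ell>\lceil\log L\rceil$ the event is impossible, since $V_t\le2^L$. Otherwise, condition on the start of a phase that runs tests with parameter $m$. Among the units born from then on and alive at time $t$, take the first $m2^{\gamma2^\ell}=mq_\ell^{-2(d+2)}$, if there are that many. By Lemma 3.3(ii), the phase ends by the birth of the last of them, except with probability $21q_\ell Ld$.

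So, except with probability $21q_\ell L^2d\le\sqrt{q_\ell}$, every phase contributes at most $m2^{\gamma2^\ell}$ units to $V_t$. For a phase with $m\ge T$ this bound is trivial. Summing over the phases up to $b_t$ completes the proof. □

### 3.3 Maintaining a bounded cache

*Tier $j$* holds at most $\kappa$ units, each with weight $2^j$. Set $a=\gamma+\log\kappa+5$ and $H=32(d+2)$. In phase $b$, tier $j$ is *open* if $b\le j<L$ and, for some $\ell\in\{0,\dots,\lceil\log L\rceil\}$,
$$2^\ell\text{ divides }j\qquad\text{and}\qquad j\le b+a+(H+1)2^\ell.$$
The open tiers are thus consecutive near $b$ and then thin out, much as the buckets of an exponential histogram do [7].

There are at most $a+1+(H+1)(\lceil\log L\rceil+1)=O(d\log L)$ open tiers. Tier $b$ is always open, and an open tier stays open until $b$ exceeds its index. This gives the space bound of Theorem 3.1.

We also use two one-slot weighted reservoirs [4]. A reservoir records the total weight $W$ ever offered to it. When offered a unit of weight $w$, it adds $w$ to $W$. With probability $w/W$ the new unit replaces the contents of the slot, and otherwise the new unit is discarded. The occupant of the slot, if any, has weight $W$.

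**Algorithm 2** Sampling with a monitored peak

```
for each unit update:
    update the counters of stored units and remove dead units
        (reservoir totals are unchanged)
    if a unit x is born:
        J <- lowest open tier with fewer than κ units, or L if none
        if J < L: put x in tier J with probability 2^(-J)
        else: offer x, with weight 1, to the overflow reservoir
    give the update to the monitor, which has its own coins
    if phase b ends:
        offer the units of tier b, with their weights, to the
            retirement reservoir, and close tier b

estimate of v(P): total weight of the units in tiers and
    reservoirs whose keys satisfy P
```

For a unit $x$ that is alive at the end, let $Z_x$ equal 1 until $x$ is processed. Afterwards let $Z_x$ be its current weight, or 0 if it has been discarded.

LEMMA 3.5. *At the end of the stream, $\mathsf E[Z_x]=1$, and $\mathsf{Cov}[Z_x,Z_y]\le0$ for $x\ne y$.*

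PROOF. Every admission and every reservoir step preserves the conditional mean of each $Z_x$. A step that affects only one of $Z_x,Z_y$ also preserves the conditional mean of their product. A step that affects both is a contest for one reservoir slot, and it makes their product zero. Hence $\mathsf E[Z_x]=1$ and $\mathsf E[Z_xZ_y]\le1$. □

### 3.4 Estimation variance

PROOF OF THEOREM 3.1. By Lemma 3.5, it remains to show that $\mathsf{Var}[Z_x]\le53M/\kappa$.

Let $x$ be born at time $t$ and assigned the index $J$. The total of the overflow reservoir is at most $2^L$, and that of the retirement reservoir is at most $\kappa(2^{b_*}-1)$. So $Z_x\le2^J+\kappa(2^{b_*}-1)$. This bound is determined by the monitor's coins and the history before time $t$, and given these $Z_x$ has mean 1. Therefore
$$\mathsf E[Z_x^2]\le\mathsf E[2^J]+\kappa\,\mathsf E[2^{b_*}-1].\tag{5}$$

**Full tiers are rare.** Condition on the monitor's coins. Let $j^*$ be the least integer, possibly negative, with $2^{j^*}\ge6V_t/\kappa$. If tier $j$ is full, then $\kappa$ of at most $V_t$ live units were admitted to it, each with conditional probability at most $2^{-j}$. For $u\ge1$ and $j=j^*+u-1$, this has probability at most
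$$(eV_t2^{-j}/\kappa)^\kappa\le2^{-\kappa u}.\tag{6}$$

**Gaps between tiers are short.** Suppose that $J>b_t$, and let $j'$ be the highest open tier below $J$. This tier is full. Put $z=j'+1-b_t-a$.

If $z\le H$, then $J=j'+1$. Otherwise take the least $\ell$ with $H2^\ell\ge z$, so that $2^\ell<2z/H$ and $\ell\le\lceil\log L\rceil$. The first multiple of $2^\ell$ above $j'$ is then either open or at least $L$. In both cases,
$$J\le j'+1+2[z]^+/H.$$

Write $u=[j'+1-j^*]^+$ and $y=[j^*-b_t-a]^+$. Then $[z]^+\le u+y$, so $J\le j^*+2u+2y/H$. Using (6), $\kappa\ge4$ and $2^{j^*}<12V_t/\kappa$, we obtain
$$\mathsf E[2^J\mid\text{monitor}]\le2^{b_t}+2^{j^*+2y/H}\sum_{u\ge0}4^u2^{-\kappa u}\le2^{b_t}+\frac{24V_t}\kappa\,2^{2y/H}.\tag{7}$$

**Averaging over the monitor.** If $V_t\le2\kappa^22^{b_t}2^{\gamma2^\ell}$, then $2^{j^*-b_t}<24\kappa2^{\gamma2^\ell}$, and so $y\le\gamma(2^\ell-1)$. Since $4\gamma/H=\lambda/4$, Lemma 3.4(ii) gives
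$$\mathsf E[2^{2y/H}]\le1+\sum_{\ell\ge0}2^{-\lambda2^{\ell-1}}2^{4\gamma2^\ell/H}=1+\sum_{\ell\ge0}2^{-\lambda2^\ell/4}\le2.$$
Combining this with (5), (7) and Lemma 3.4(i),
$$\mathsf{Var}[Z_x]\le(\kappa+1)\,\mathsf E[2^{b_*}-1]+48M/\kappa\le53M/\kappa.\qquad\square$$

### 3.5 Special case: a known cap on the peak

COROLLARY 3.6. *For $\varepsilon$ and $T$ as in Theorem 2.1, and under the promise $M\le\log T$, the space complexity of $\varepsilon$-estimation is $\Theta(\varepsilon^{-2}\log T\cdot\log(\varepsilon^2\log T))$ bits.*

PROOF. The lower bound is Theorem 2.1. For the upper bound, drop the monitor and the reservoirs. Keep the tiers $0,1,\dots$ up to the first $j$ with $2^j\ge6L/\kappa$, and discard any unit that finds them all full.

As in (6), this happens to a given unit with probability at most $2^{-\kappa}$, so $\mathsf E[Z_x]\ge1-2^{-\kappa}$. There are no gaps between tiers, so the argument for (7) gives $\mathsf E[Z_x^2]\le1+24M/\kappa$. We still have $\mathsf E[Z_xZ_y]\le1$. The mean squared error of the total is therefore at most $(24/\kappa+2^{1-\kappa})M^2$. Take $\kappa$ to be a large constant times $\varepsilon^{-2}$. □

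## 4. A HARD STREAM FOR ASH

We recall what we need of aSH [5, Algorithm 3]. A cached key has a counter $c_i$, a threshold $\tau_i$ and the estimate $c_i+\tau_i$. An uncached key that receives $+1$ enters with $c_i=1$ and $\tau_i=0$. A key leaves if a negative update makes its counter nonpositive.

When the cache holds $k+1$ keys, each draws
$$T_i=\max\{\tau_i/u_i,\ c_i/(-\ln z_i)\}$$
with independent uniform $u_i,z_i\in(0,1)$. The key with the smallest draw $\tau^*$ is ejected. Every other threshold is raised to at least $\tau^*$, and counters may decrease. This step preserves the expectation of every estimate [5, Lemma 3.2].

THEOREM 4.1. *For every cache size $k$, there is a stream of at most $(20k)^{k+2}$ unit updates, with peak $2k$ and final total $k$, on which aSH reports 0 with probability at least $0.8$. Hence, for $\varepsilon<1/2$, aSH is an $\varepsilon$-estimator only if $k=\Omega(\log T/\log\log T)$.*

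PROOF. Insert $k$ permanent keys of value 1. Then play $10k(20k)^k$ bursts, each of which inserts $k$ other keys and then deletes them. Only permanent keys are cached between bursts.

Suppose that some permanent key is cached when a burst begins. The first ejection of the burst involves at most $k$ burst keys, each with $c_i=1$ and $\tau_i=0$. With probability at least $(1-e^{-1/(10k)})^k\ge(20k)^{-k}$, all of them draw $T_i\ge10k$. When this happens, either a permanent key is ejected, or every cached permanent key gets a threshold of at least $10k$.

After at most $k$ such events, every permanent key still cached has $\tau_i\ge10k$, and this remains true thereafter. The expected wait is at most $k(20k)^k$ bursts, so this state is reached with probability at least $0.9$. The final estimate is then either 0 or at least $10k$. The final estimate has mean $k$, so it is at least $10k$ with probability at most $0.1$. □

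## 5. CONCLUDING REMARKS

When values are clipped at zero, not knowing the peak has a price that neither hashing nor bias can remove. For $\varepsilon^{-2}=(\log T)^\theta$ with fixed $0<\theta<1$, that price is a factor of $\Theta(\log\log T)$ in space, and an exactly unbiased sampler with a bounded cache attains it.

These results are asymptotic, and they concern streams for which $\log T$ is large compared with $\varepsilon^{-2}$. The sampler's guarantee holds for each fixed query on an oblivious stream. We have not optimized its constants or the time to process a large weight.

Without a cap on the peak, our bounds do not match at the two ends of the range of $\varepsilon$. In particular, for small constant $\varepsilon$ the optimal number of words lies between $\Omega(\log\log T)$ and $O((\log\log T)^2)$. The extra factor arises because each of the $d$ filters loses a polylogarithmic factor of its input. We do not know whether this loss is necessary.

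## 6. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025. (An earlier streaming lower bound that adds information costs over many scales.)

[3] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *ESA*, 2022.

[4] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3), 1982.

[5] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *SIGMETRICS*, 2012.

[6] E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. In *ICML*, 2026. arXiv:2601.21989.

[7] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6), 2002.

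[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[9] R. Gemulla and W. Lehner. Sampling time-based sliding windows in bounded space. In *SIGMOD*, 2008.

[10] R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *PODS*, 2007.

[11] P. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[12] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[13] R. Jayaram and D. P. Woodruff. Data streams with bounded deletions. In *PODS*, 2018.

[14] H. Lin, H.-A. Nguyen, W. Swartworth, and D. P. Woodruff. Unbiased insights: Optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067, 2025.

[15] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *ITCS*, 2022.

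[16] M. Mitzenmacher, A. W. Richa, and R. Sitaraman. The power of two random choices: A survey of techniques and results. In *Handbook of Randomized Computing*. Kluwer, 2001.

[17] A. Pavan, S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. On the feasibility of forgetting in data streams. In *PODS*, 2024.

[18] F. Zhao, D. Agrawal, A. El Abbadi, and A. Metwally. SpaceSaving$^\pm$: An optimal algorithm for frequency estimation and frequent items in the bounded-deletion model. *PVLDB*, 15, 2022.
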